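\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\prf}[1]{\par\medskip\noindent\textit{#1.}\ }
\newcommand{\fin}{\hfill$\square$\par\medskip}
\begin{document}
\title{Earliest onset of a Gaussian tail for sums of independent
identically distributed variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The right tail of a sum of $N$ independent identically distributed terms
is called Gaussian beyond $Nv$ if, at all $x\ge Nv$, it is within a fixed
factor of the tail for $N$ standard Gaussian terms. It is shown how small
$v$ can be at large $N$. If the law of the terms may depend on $N$ and
$v=(2/\pi)\sqrt{2\ln N}+a+o(1)$, the possible weak limits of this law are
\emph{exactly} the laws that coincide with the standard Gauss law on
$(a,\infty)$. For a fixed law other than the standard Gaussian the
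difference $v-(2/\pi)\sqrt{2\ln N}$ must tend to infinity. For suitable
even log-concave densities it does so arbitrarily slowly along a
subsequence of $N$. If such a fixed law is required to give a Gaussian
tail at all large $N$, the sharp constant is $1$ instead of $2/\pi$. The
lower bounds need no moment or smoothness assumptions. In the examples the
ratio of the density of the sum to the Gaussian density tends to one
uniformly over the tail.
\end{abstract}
\maketitle

According to the Central Limit Theorem, a sum
\begin{equation}\label{sum}
 S=\sum_{n=1}^N\xi_n
\end{equation}
of many independent identically distributed terms with zero mean and unit
variance is nearly Gaussian at moderate values of $z=S/\sqrt N$. The width
of this central zone is a classical subject \cite{Lin}. Rare large
fluctuations belong to the opposite end of the distribution. Tribelsky
\cite{Tri} argued that there the Gauss law fails unless the terms are
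Gaussian themselves, and that the failure extends from $z$ of order
$\sqrt N$ all the way to infinity.

Whether this is so depends on what is meant by a Gaussian tail. Titov
\cite{Tit} proved that a convolution power which \emph{equals} the Gauss law
on a half-line equals it everywhere; see \cite{Ula,Bla} for extensions.
Asymptotic equality is a different matter. At fixed $N$, a density that is
Gaussian only asymptotically gives a sum with the same property
\cite{BKR}. Hence the non-Gaussian zone may end, and the Gauss law may
return. The theory of superlarge deviations \cite{BM} describes this remote
region when the law of the terms is given and regular enough. Bobkov and
G\"otze \cite{BG} characterized the laws for which the density of the sum
is everywhere at most $1+o(1)$ times the Gaussian one. To my knowledge,
it has not been determined how early the Gauss law can return.

Here I answer this question. For a non-Gaussian law the return cannot occur
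before $z=(2/\pi)\sqrt{2N\ln N}$ at large $N$, and the constant $2/\pi$ is
attained along a subsequence of $N$ by a suitable law. Thus the
conclusion of Ref.~\cite{Tri} survives in the asymptotic sense up to this
point and, in general, no further. I also describe exactly what a Gaussian
tail starting near this point says about a single term as $N\to\infty$.

Let $\mu$ be the law of a term. Nothing is assumed about it unless stated.
Let $\gamma$ be the standard Gauss law, $\phi$ its density and $\Phi$ its
distribution function. Comparison with another Gauss law reduces to this
one by a linear change of $\xi$. Put
\[
 \phi_N(x)=\frac{e^{-x^2/2N}}{\sqrt{2\pi N}},\qquad
 \ell=\ell_N=\sqrt{2\ln N}.
\]
Two notions of a Gaussian tail beyond $Nv_N$ will be used. The lower bounds
assume only the weak one,
\begin{equation}\label{weak}
 \frac1K\le\frac{P(S>x)}{1-\Phi(x/\sqrt N)}\le K
 \quad\text{at all } x\ge Nv_N,
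\end{equation}
where $K>1$ is arbitrary but independent of $N$. The examples satisfy the
strong one,
\begin{equation}\label{strong}
 \sup_{x\ge Nv_N}\left|\frac{p_N(x)}{\phi_N(x)}-1\right|\to0,
\end{equation}
where $p_N$ is the density of $S$. Integration shows that
Eq.~(\ref{strong}) implies Eq.~(\ref{weak}) at large $N$. Both will be
studied through the functions
\begin{equation}\label{R}
 L(s)=\int e^{s\xi}\mu(d\xi),\qquad R(s)=e^{-s^2/2}L(s)-1 .
\end{equation}

A simple example shows where the scale $\ell$ comes from. If $\mu$ has the
density $f=\phi\,(1+u)$ with bounded $u$, then $R$ is the convolution
$\phi*u$. The tail is Gaussian where this convolution is small compared
with $1/N$:

\stm{Lemma 1}\emph{Let $f_N=\phi\,(1+u_N)$ be probability densities, and let
$u_N$ converge uniformly to a bounded function that tends to zero at
$+\infty$. If $v_N\to\infty$ and
$N\sup_{s\ge v_N}|\phi*u_N(s)|\to0$ along some sequence of $N$, then
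Eq.~(\ref{strong}) holds along this sequence for the sums of $N$ terms with
density $f_N$.}
\medskip

The proof is given in the Appendix \cite{noteBG}. Fix a real $a$. Take a
smooth $u\not\equiv0$ with $|u|<1$ and compact support in $(-\infty,a-1)$,
orthogonal to $\phi$, $\xi\phi$ and $\xi^2\phi$. Then $f=\phi\,(1+u)$ is a
non-Gaussian density with zero mean and unit variance, and
\begin{equation}\label{simple}
 \sup_{s\ge\ell+a}|\phi*u(s)|\le\phi(\ell+1)\int|u|=O(e^{-\ell}/N).
\end{equation}
So Eq.~(\ref{strong}) holds with $v_N=\ell_N+a$. One might expect that
nothing essentially better is possible, since a defect of the density should
be visible through the kernel $\phi$ up to the distance $\ell$. In fact it
can be hidden from the distance $2\ell/\pi$ on.

\stm{Theorem 1}\emph{Let $N\to\infty$ along an infinite set of integers, and
let
\[
 v_N-\frac2\pi\,\ell_N\to a,\qquad -\infty\le a\le+\infty .
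\]
\indent
(i) If the sums of $N$ terms with laws $\mu_N$ satisfy Eq.~(\ref{weak}),
then $\mu_N((y,\infty))\to1-\Phi(y)$ for every real $y>a$.}

\emph{(ii) Conversely, every probability law $\mu$ that coincides with
$\gamma$ on $(a,\infty)$ is the weak limit of laws $\mu_N$ that have smooth
positive densities and satisfy Eq.~(\ref{strong}). If $\mu$ is symmetric,
these densities can be taken even, so that both tails are Gaussian.}
\medskip

In particular, at $a=-\infty$ the only possible limit is $\gamma$, while at
$a=+\infty$ every law is possible. For a law that does not depend on $N$
there are two thresholds.

\stm{Theorem 2}\emph{(i) If a fixed law $\mu\ne\gamma$ satisfies
Eq.~(\ref{weak}) on an infinite set of $N$, then
$v_N-(2/\pi)\ell_N\to+\infty$ along this set. Conversely, if
$v_N-(2/\pi)\ell_N\to+\infty$ along an infinite set, there is an even
log-concave density $f\ne\phi$ of unit variance that satisfies
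Eq.~(\ref{strong}) along an infinite subset.}

\emph{(ii) If a fixed law $\mu\ne\gamma$ satisfies Eq.~(\ref{weak}) at all
large $N$, then $\limsup\,(v_N-\ell_N)>-\infty$. Conversely, for every real
$a$ there is a density $f\ne\phi$ with zero mean and unit variance that
satisfies Eq.~(\ref{strong}) with $v_N=\ell_N+a$ as $N\to\infty$ through all
integers.}
\medskip

The last assertion is the example (\ref{simple}). I prove the lower bounds
first and then construct the remaining examples. The standard facts on
bounded analytic functions and on the Hardy space $H^2$ of a half-plane used
below can be found in \cite{Koo}.

The first step is a converse to Lemma 1 that holds uniformly over all laws.

\stm{Lemma 2}\emph{There is $N_0(K)$ with the following property. If
$N\ge N_0$ and Eq.~(\ref{weak}) holds with $v_N=v$, where $1\le v\le\ell$,
then $L(s)$ is finite at all $s\ge0$, and
\begin{equation}\label{small}
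 |R(s)|\le\frac cN\quad\text{at } s\ge v+N^{-1/4},\qquad c=2+2\ln(2K).
\end{equation}}

\prf{Proof}Let $\langle\ldots\rangle$ denote the average, and put
$J(s)=[1+R(s)]^N=e^{-Ns^2/2}\langle e^{sS}\rangle$. For $s>0$ and $y\ge v$,
\[
 \langle e^{sS}\,\mathbf 1_{S>Ny}\rangle
 =e^{sNy}P(S>Ny)+s\int_{Ny}^\infty e^{sx}P(S>x)\,dx .
\]
Comparing this with the same identity for Gaussian terms, we get
\begin{equation}\label{trunc}
 K^{-1}\Phi\bigl(\sqrt N(s-y)\bigr)\le
 e^{-Ns^2/2}\langle e^{sS}\,\mathbf 1_{S>Ny}\rangle
 \le K\,\Phi\bigl(\sqrt N(s-y)\bigr).
\end{equation}
With $y=v$ this gives $J(s)\ge1/(2K)$ at $s\ge v$, and
$J(s)\le K+e^{Ns(v-s/2)}$ at $s>0$. Hence $J$ is finite and continuous on
$[0,\infty)$, and $J(s)\le2K$ at $s\ge2v$.

Suppose that $J>2K$ somewhere on $[v+N^{-1/4},\infty)$. Then $J(s)=2K$ at
some $s\in[v+N^{-1/4},2v]$. Give the terms the tilted law
$e^{s\xi}\mu(d\xi)/L(s)$, keeping them independent, and mark the new
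probabilities and averages by the index $s$. Eq.~(\ref{trunc}) with $y=v$
and with $y=s$ yields
\[
 P_s(S\le Nv)\ge\frac12,\qquad P_s(S>Ns)\ge\frac1{4K^2}.
\]
The variance of $S$ is half the mean square difference of two independent
copies, so it is at least $N^2(s-v)^2/(8K^2)$. Therefore
$\langle\xi^2\rangle_s\ge\sqrt N/(8K^2)$.

On the other hand, $L(s)\ge1$ and $0\le s\pm1\le3v$. By convexity,
$L(s\pm1)\le\max\{1,L(3v)\}\le2KN^9$. Thus
$\langle e^{|\xi|}\rangle_s\le4KN^9$ and $P_s(|\xi|>y)\le4KN^9e^{-y}$. This
gives $\langle\xi^2\rangle_s=O(\ln^2N)$ with a constant that depends on $K$
only, a contradiction at large $N$. So $|\ln(1+R)|\le\ln(2K)/N$ on
$[v+N^{-1/4},\infty)$, and Eq.~(\ref{small}) follows.\fin

The second step carries the smallness of $R$ from the remote half-line back
to finite $s$. This is where $2/\pi$ appears. For $h>0$ and
$\operatorname{Re}w>0$ define
\[
 Z_h(w)=\frac{w}{\pi i}\bigl[\ln(w+ih)-\ln(w-ih)\bigr],
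\]
with principal logarithms. At real $w>0$ this equals
$(2w/\pi)\arctan(h/w)$, which lies in $(0,w)$ and tends to $w$ as
$h\to\infty$.

\stm{Lemma 3}\emph{Let $F$ be analytic at $\operatorname{Re}s>0$ and
continuous at $\operatorname{Re}s\ge0$. Suppose that
$|F(s)|\le e^{(\operatorname{Im}s)^2/2}$ there, and that $|F(s)|\le1/N$ at
real $s\ge2h/\pi$. Then at every $w>0$
\begin{equation}\label{prop}
 \ln|F(Z_h(w))|\le\frac1\pi
 \left[wh-w^2\arctan\frac hw-\ell^2\arctan\frac wh\right].
\end{equation}
If $N\to\infty$ and $h-\ell\to\pi b/2$ with real $b$, the right-hand side
tends to $bw-w^2/2$.}

\prf{Proof}The boundary values of $Z_h$ are
\[
 Z_h(it)=\frac t\pi\ln\left|\frac{t+h}{t-h}\right|+
 \begin{cases} it,&|t|<h,\\ 0,&|t|>h.\end{cases}
\]
The first term is nonnegative, and at $|t|>h$ it is at least $2h/\pi$.
Further, $Z_h\to2h/\pi$ at infinity, and
$Z_h(w)=-(h/\pi)\ln|w\mp ih|+O(1)$ near $\pm ih$. Hence
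$\operatorname{Im}Z_h$ is bounded, and $\operatorname{Re}Z_h>0$ by the
minimum principle. So $F(Z_h(w))$ is a bounded analytic function in the
right half-plane. On the boundary the logarithm of its modulus is at most
$t^2/2$ at $|t|<h$ and at most $-\ell^2/2$ at $|t|>h$. Inside, this
logarithm does not exceed the Poisson integral of its boundary values, so
\[
 \ln|F(Z_h(w))|\le\frac w\pi\left[\int_0^h\frac{t^2\,dt}{w^2+t^2}
 -\int_h^\infty\frac{\ell^2\,dt}{w^2+t^2}\right].
\]
This is Eq.~(\ref{prop}). Its right-hand side equals
$(w/\pi)(h-\ell^2/h)-w^2/2+o(1)$ in the stated limit, and
$h-\ell^2/h\to\pi b$.\fin

The third step is the classical argument behind Hardy's uncertainty
principle \cite{Har}. It is recalled in the Appendix.

\stm{Lemma 4}\emph{Let $\mu$ be a positive measure of mass at most one, and
let $a$ be real. If $|L(s)-e^{s^2/2}|\le Ce^{as}$ at all $s>0$, then $\mu$
coincides with $\gamma$ on $(a,\infty)$.}

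\prf{Proof of Theorem 1(i)}At $a=+\infty$ there is nothing to prove. Since
Eq.~(\ref{weak}) survives an increase of $v_N$, the case $a=-\infty$ follows
from that of finite $a$. Let $a$ be finite, and let $L_N$, $R_N$ correspond
to $\mu_N$. Lemma 2 applies at large $N$. In particular,
\[
 A_N=\sup_{s\ge0}\,[1+R_N(s)]
\]
is finite, and $A_N\ge1$. From $|L_N(s)|\le L_N(\operatorname{Re}s)$ we get
$|R_N(s)|\le2A_Ne^{(\operatorname{Im}s)^2/2}$ in the right half-plane.

Fix $B\ge0$ and put $h=(\pi/2)(v_N+N^{-1/4}-B)$. For any $b_N\ge B$,
Lemma~3 applies to $F(s)=R_N(b_N+s)/(cA_N)$. At fixed $w>0$ it gives
\begin{equation}\label{key}
 |R_N(b_N+Z_h(w))|\le cA_N\exp\left[(a-B)w-\frac{w^2}2+o(1)\right].
\end{equation}

Let us show that $A_N$ is bounded. Suppose that $A_N\to\infty$ along a
subsequence. By Eq.~(\ref{small}) the supremum is then attained at some
$s_N$. The inequality $L_N(2s_N)\ge L_N(s_N)^2$ implies $s_N^2\ge\ln A_N$,
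so $s_N\to\infty$. We may therefore take $w=1$ and $b_N=s_N-Z_h(1)$ in
Eq.~(\ref{key}). The result is $A_N-1\le cA_Ne^{a-B}$ at large $N$. This is
false if $B$ is chosen so that $ce^{a-B}<1/2$. Thus $A_N\le A$ for some $A$.

Every subsequence of $\mu_N$ has a further subsequence that converges
vaguely to a measure $\mu$ of mass at most one. Since
$L_N(s)\le Ae^{s^2/2}$ at all $s\ge0$, no mass escapes to $+\infty$, and
$L_N(s)\to L(s)$ at $s>0$. By convexity this convergence is locally uniform.
Eq.~(\ref{key}) with $B=b_N=0$ now gives
$|L(w)-e^{w^2/2}|\le cAe^{aw}$ at all $w>0$. By Lemma 4, $\mu$ coincides
with $\gamma$ on $(a,\infty)$. Hence $\mu_N((y,\infty))\to1-\Phi(y)$ at
$y>a$ along the subsequence, and therefore along the whole sequence.\fin

\prf{Proof of the lower bounds in Theorem 2}(i) If the assertion fails,
Eq.~(\ref{weak}) holds at infinitely many $N$ with $v_N=(2/\pi)\ell+a$ and
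some real $a$. By Theorem 1(i), $\mu$ coincides with $\gamma$ on
$(a,\infty)$. Hence
\[
 F(s)=\tfrac12e^{-as}\bigl[L(s)-e^{s^2/2}\bigr]
\]
has modulus at most one in the right half-plane. Since $2/\pi<0.7$, Lemma 2
gives $|F|\le c\exp(-0.18\ell^2+|a|\ell)\le\exp(-\ell^2/6)$ on the segment
$[0.7\ell,0.8\ell]$ at large $N$ from our set. Let $\Omega$ be the harmonic
measure of the slit $[0.7,0.8]$ in the slit right half-plane. It is positive
and vanishes on the imaginary axis, so by Hopf's lemma $\Omega(s)\ge c_0s$
at small $s>0$, with $c_0>0$. At every fixed $s>0$ the maximum principle
yields
\[
 \ln|F(s)|\le-\frac{\ell^2}6\,\Omega\Bigl(\frac s\ell\Bigr)
 \le-\frac{c_0s\ell}6\to-\infty .
\]
So $F\equiv0$ and $\mu=\gamma$, a contradiction.

(ii) Suppose that $v_N-\ell_N\to-\infty$, and fix $b>0$. For every large $s$
there is $N$ with $s+b\le\ell_N\le s+b+1$, and then $v_N\le s-1\le\ell_N$.
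Lemma 2 with $v=s-1$ gives $|R(s)|\le c/N\le ce^{-(s+b)^2/2}$. Hence
$|L(s)-e^{s^2/2}|\le C_be^{-bs}$ at all $s>0$. By Lemma 4, $\mu$ coincides
with $\gamma$ on $(-b,\infty)$. As $b$ is arbitrary, $\mu=\gamma$, a
contradiction.\fin

In terms of $z=x/\sqrt N$, the following has been proved for every $K>1$.
\begin{itemize}
\item For any law $\mu\ne\gamma$ and any real $a$, at all large $N$ the tail
differs from the Gaussian by a factor greater than $K$ at some
$z\ge(2/\pi)\sqrt{2N\ln N}+a\sqrt N$.
\item For any law $\mu\ne\gamma$ there is a real $a$ such that, at infinitely
many $N$, this happens at some $z\ge\sqrt{2N\ln N}+a\sqrt N$.
\item At a single large $N$, agreement within the factor $K$ at all
$z\ge(2/\pi)\sqrt{2N\ln N}+a\sqrt N$ forces $P(\xi>y)$ to be close to
$1-\Phi(y)$ for each fixed $y>a$. The error tends to zero as $N\to\infty$,
uniformly over all laws.
\end{itemize}

I turn to the examples that attain these bounds. In view of Lemma 1, the task
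is to change a given $u$ slightly so that $\phi*u$ becomes $o(1/N)$ on
$[v_N,\infty)$. This will be done by solving the Wiener--Hopf equation
\begin{equation}\label{WH}
 Tu\equiv\phi*u+\frac uN=0\quad\text{on }[v_N,\infty).
\end{equation}
The operator $T$ is self-adjoint and invertible in the real space
$L^2(\mathbb R)$, whose norm and scalar product are denoted by $\|\cdot\|$
and $(\cdot,\cdot)$. The next estimate says that $T$ spreads a function
essentially no farther than $2\ell/\pi$. Its proof uses an outer function in
the manner of the Kolmogorov--Wiener theory of prediction \cite{Wie}.

\stm{Lemma 5}\emph{If $q\in L^2(\mathbb R)$ vanishes on $(-\infty,v)$, then
at every $w>0$
\begin{equation}\label{spread}
 \|e^{-w\xi}\,Tq\|\le
 2\exp\left[-w\Bigl(v-\frac{2\ell}\pi\Bigr)+\frac{w^3}{\pi\ell}\right]\|Tq\|.
\end{equation}}

\prf{Proof}Put $\Psi(t)=\frac12\min(t^2,\ell^2)$. The Fourier multiplier of
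$T$ is $e^{-t^2/2}+1/N$, which lies between $e^{-\Psi}$ and $2e^{-\Psi}$.
Since $\Psi(t)-t^2/2$ is concave and $0\le\Psi\le\ell^2/2$,
\[
 \Psi(t+\tau)+\Psi(t-\tau)-2\Psi(t)\le\min(\tau^2,\ell^2)=2\Psi(\tau).
\]
Averaging with the Poisson kernel $\Pi_w(\tau)=w/[\pi(w^2+\tau^2)]$ gives
$\Pi_w*\Psi\le\Psi+I$, where
\begin{equation}\label{I}
 I=\int\Pi_w\Psi
 =\frac1\pi\left[w\ell-w^2\arctan\frac\ell w+\ell^2\arctan\frac w\ell\right]
 \le\frac{2w\ell}\pi-\frac{w^2}2+\frac{w^3}{\pi\ell}.
\end{equation}
Let $W$ be the outer function in the right half-plane with
$\ln|W(w+it)|=-(\Pi_w*\Psi)(t)$, and let
$Q(s)=\int e^{-s\xi}q(\xi)\,d\xi$. The function $e^{vs}Q(s)$ belongs to
$H^2$ and $W$ is bounded, so their product belongs to $H^2$. Its $L^2$ norm
on a vertical line is at most its norm on the imaginary axis. Therefore
\[
 e^{2vw-2I}\int e^{-2\Psi(t)}|Q(w+it)|^2dt
 \le\int e^{-2\Psi(t)}|Q(it)|^2dt\le2\pi\|Tq\|^2 .
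\]
The Fourier transform of $e^{-w\xi}Tq$ is $[e^{(w+it)^2/2}+1/N]\,Q(w+it)$.
Its modulus is at most $2e^{w^2/2-\Psi(t)}|Q(w+it)|$. By Plancherel's
theorem, $\|e^{-w\xi}Tq\|\le2e^{w^2/2+I-vw}\|Tq\|$, and Eq.~(\ref{I})
completes the proof.\fin

Let $X$ be the Banach space of real $C^2$ functions that tend to zero at
$\pm\infty$ together with two derivatives, with the usual supremum norm.

\stm{Lemma 6}\emph{Let $v_N-(2/\pi)\ell_N\to a\in(-\infty,+\infty]$ along a
sequence of $N$, and let $u$ be a real smooth function with compact support
in $(-\infty,a)$. Then at large $N$ there are smooth solutions $u_N\in X$ of
Eq.~(\ref{WH}) such that $u_N\to u$ in $X$ and
$\int\xi^k\phi\,(u_N-u)=0$ for $k=0,1,2$. If $a>0$ and $u$ is even, $u_N$
can be taken even. In either case
\begin{equation}\label{hidden}
 N\sup_{s\ge v_N}|\phi*u_N(s)|=\sup_{s\ge v_N}|u_N(s)|\to0 .
\end{equation}}

\prf{Proof}Choose real $a_0<a_1<a$ so that $u$ vanishes on $(a_0,\infty)$.
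In the even case take $a_0>0$. Put $v=(2/\pi)\ell+a_1$ and $w=\ell^{1/3}$,
and consider the closed subspaces
\[
 E_+=TL^2(v,\infty),\qquad E_-=TL^2(-\infty,-v).
\]
Since $2e^{1/\pi}<3$, Lemma 5 and its mirror image give
$\|e^{\mp w\xi}\psi_\pm\|\le3e^{-wa_1}\|\psi_\pm\|$ for $\psi_\pm\in E_\pm$.
Hence
\begin{equation}\label{orth}
 |(u,\psi_+)|\le\|e^{w\xi}u\|\,\|e^{-w\xi}\psi_+\|
 \le3e^{-w(a_1-a_0)}\|u\|\,\|\psi_+\|.
\end{equation}
So the orthogonal projection of $u$ on $E_+$ tends to zero in $L^2$.

In the even case we project on $E_++E_-$ instead. Now Eq.~(\ref{orth}) also
holds for $\psi_-$, and
$|(\psi_+,\psi_-)|\le9e^{-2wa_1}\|\psi_+\|\,\|\psi_-\|$. At large $N$ the
latter bound implies $\|\psi_+\|+\|\psi_-\|\le2\|\psi_++\psi_-\|$. So this
projection also tends to zero. It is even by symmetry.

Let $\tilde u_N$ be $u$ minus the projection. It is orthogonal to $E_+$,
which means that $T\tilde u_N=0$ almost everywhere on $(v,\infty)$. Put
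$u_N=\rho_N*\tilde u_N$. Here $\rho_N$ are even smooth probability densities
whose supports shrink to the origin so slowly that
$\|\rho_N^{(k)}\|\,\|\tilde u_N-u\|\to0$ for $k=0,1,2$. Then $u_N\in X$, and
$u_N\to u$ in $X$ by the Cauchy--Schwarz inequality. As $T$ commutes with
convolutions and $v_N-v\to a-a_1>0$, Eq.~(\ref{WH}) holds at large $N$.

It remains to adjust the moments. Take smooth $\beta_0,\beta_1,\beta_2$ with
compact supports in $(-\infty,a)$ and
$\int\xi^j\phi\,\beta_k=\delta_{jk}$. In the even case only $j,k=0,2$ are
needed, and we take even $\beta_k$ supported in $(-a,a)$. The construction
above gives solutions $\beta_{k,N}\to\beta_k$ of Eq.~(\ref{WH}), whose moment
matrix tends to the identity. Adding to $u_N$ a combination of them, with
coefficients that tend to zero, makes the moments exact. Finally,
Eq.~(\ref{hidden}) follows from Eq.~(\ref{WH}), because $v_N\to\infty$ and
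$u_N\to u$ uniformly.\fin

\prf{Proof of Theorem 1(ii)}If $a=-\infty$, or if $\mu$ is symmetric and
$a\le0$, then $\mu=\gamma$ and we take $\mu_N=\gamma$. Otherwise let
$\Delta=(-\infty,a)$, or $\Delta=(-a,a)$ in the symmetric case.

Suppose first that $\mu$ has the density $\phi\,(1+u)$, where $u>-1$ is
smooth and has compact support in $\Delta$. With $u_N$ from Lemma 6, the
functions $\phi\,(1+u_N)$ are smooth positive probability densities at large
$N$, even in the symmetric case. They converge in $L^1$ to the density of
$\mu$. By Eq.~(\ref{hidden}) and Lemma 1 they satisfy Eq.~(\ref{strong}).

A general $\mu$ is a weak limit of such laws. Indeed, its restriction to the
closure of $\Delta$ has mass $\gamma(\Delta)$. It is the weak limit of smooth
functions $r_j\ge0$ of the same mass with compact supports in $\Delta$. Take
smooth $\chi_j$ with compact supports in $\Delta$ such that $0\le\chi_j<1$
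and $\chi_j\to1$ on $\Delta$. In the symmetric case take $r_j$ and $\chi_j$
even. The densities
\[
 (1-\chi_j)\,\phi+\frac{r_j}{\gamma(\Delta)}\int\chi_j\phi
\]
have the required form and converge weakly to $\mu$. Applying the first case
to each of them, and letting $j$ grow slowly enough with $N$, we obtain
$\mu_N$.\fin

\prf{Proof of the converse in Theorem 2(i)}Let $X_0$ be the closed subspace
of $X$ formed by the even functions orthogonal to $\phi$ and $\xi^2\phi$. Let
$U_n$ be the set of those $u\in X_0$ for which
\[
 N\sup_{s\ge v_N}|\phi*u(s)|<\frac1n
\]
for at least one $N\ge n$ from the given infinite set. This set is open in
$X_0$. By Lemma 6 with $a=+\infty$, its closure contains all smooth compactly
supported elements of $X_0$. These are dense in $X_0$, as one sees by cutting
off, smoothing and adjusting the two moments. By Baire's theorem the
intersection of all $U_n$ is dense in $X_0$.

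Take $u\ne0$ of small norm in this intersection. Then $f=\phi\,(1+u)$ is an
even positive density of unit variance. It is log-concave, because
$(\ln f)''=-1+[\ln(1+u)]''<0$. By Lemma 1 it satisfies Eq.~(\ref{strong})
along an infinite subset of the given set.\fin

To sum up, in the limit of large $N$ a Gaussian tail beyond
$x=N[(2/\pi)\sqrt{2\ln N}+a]$ fixes the law of a term to the right of $a$ and
leaves the distribution of the remaining mass free. A fixed non-Gaussian law
can approach this threshold, and the last proof shows that this is the
typical behavior, in the sense of Baire, among small perturbations of $\phi$
from $X_0$. It can do so only along a subsequence of $N$. At infinitely many
other $N$ its Gaussian tail does not begin before
$x=N[\sqrt{2\ln N}-O(1)]$.

\appendix
\section*{Appendix}

Here I prove Lemmas 1 and 4.

\prf{Proof of Lemma 1}Let $s\ge v_N$ and $R=\phi*u_N$, which is an entire
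function. All estimates below are uniform in $s$. Put
\[
 g(t)=\int e^{it\eta}\phi(\eta)\,[1+u_N(s+\eta)]\,d\eta
 =e^{-t^2/2}\,[1+R(s+it)] .
\]
The function transformed here is $e^{s\xi-s^2/2}f_N(\xi)$ at $\xi=s+\eta$.
Its $N$-fold convolution at $\eta=0$ equals $e^{Ns^2/2}p_N(Ns)$. By
Plancherel's theorem $\int|g|^2$ is bounded. So at $N\ge2$ Fourier inversion
gives
\begin{equation}\label{inv}
 \frac{p_N(Ns)}{\phi_N(Ns)}=\sqrt{\frac N{2\pi}}\int g(t)^N\,dt .
\end{equation}
The assumptions on $u_N$ and $v_N$ imply that
\[
 \kappa_N=\sup_{s\ge v_N}\int(1+\eta^2)\,\phi(\eta)\,|u_N(s+\eta)|\,d\eta\to0 .
\]
At $|t|\ge1$ and large $N$ we have $|g|\le e^{-1/2}+\kappa_N\le0.7$. This
region contributes $O(\sqrt N\,0.7^N)$ to Eq.~(\ref{inv}).

At $|t|\le1$ the formula $R''=\phi''*u_N$ gives $R''(s+it)=O(\kappa_N)$.
Taylor's formula between the real points $s$ and $s+N^{-1/2}$, at both of
which $R=o(1/N)$, shows that $R'(s)=o(N^{-1/2})$. Taylor's formula in the
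imaginary direction then gives
\[
 N|R(s+it)|\le\delta_N(1+Nt^2),\qquad\delta_N\to0 .
\]
With $\tau=t\sqrt N$ we obtain
$|g^N-e^{-\tau^2/2}|\le e^{-\tau^2/2}[e^{\delta_N(1+\tau^2)}-1]$. By dominated
convergence the contribution of $|t|\le1$ to Eq.~(\ref{inv}) tends to
one.\fin

\prf{Proof of Lemma 4}Write $s=s'+is''$ and
$F(s)=e^{-as}[L(s)-e^{s^2/2}]$. This function is analytic at $s'>0$,
continuous at $s'\ge0$, and bounded by $C$ on the positive real axis. Since
$|L(s)|\le L(s')\le e^{s'^2/2}+Ce^{as'}$, we have $|F(s)|\le C_1e^{s'^2}$ with
some $C_1\ge C$.

In the first quadrant consider $F(s)e^{i\varepsilon s^2}$ with
$\varepsilon>0$. Its modulus is at most
$C_1\exp(s'^2-2\varepsilon s's'')$, and hence at most $C_1$ where
$2\varepsilon s''\ge s'$. The rest of the quadrant is a sector of angle less
than $\pi/2$. The function has order at most two in this sector and is
bounded by $C_1$ on its sides. By the Phragm\'en--Lindel\"of theorem it is
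bounded by $C_1$ inside. Letting $\varepsilon\to0$ and using
$F(\bar s)=\overline{F(s)}$, we find that $F$ is bounded in the right
half-plane.

On the imaginary axis $F$ is the Fourier transform of the finite signed
measure $\mu-\gamma$ shifted by $-a$. By the Paley--Wiener theorem, a finite
measure whose transform $\int e^{s\xi}$ has a bounded analytic extension to
$s'>0$ is supported in $(-\infty,0]$. Hence $\mu-\gamma$ vanishes on
$(a,\infty)$.\fin

\begin{thebibliography}{99}
\bibitem{noteBG} Lemmas 1 and 2 rest on the exponential tilting of Esscher
and Cram\'er. The relation between the density ratio at $x=Ns$ and the
function $e^{-s^2/2}L(s)$, including the role of the level $1/N$, appears in
Ref.~\cite{BG} for laws with $L(s)\le e^{s^2/2}$. This inequality is not
assumed here.
\end{thebibliography}

\end{document}
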